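# On the optimal dimension tree for critical free-fermion chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Every hierarchical tensor format requires the choice of a dimension tree, which includes an ordering of the indices. We determine the best rate of convergence that this choice can achieve for a standard family of nearest-neighbour eigenvalue problems: the critical free-fermion chains of central charge $c\in\{\frac12,1,\frac32,\dots\}$, among them the Ising and XX chains. The Rayleigh quotient is minimized over all tensors of order $d\ge r^2$ whose hierarchical ranks are at most $r$. We prove that, as $r\to\infty$, the smallest eigenvalue error per site over all binary trees and all orderings is $r^{-12/(c+\sqrt{18c})+o(1)}$. This rate is attained by a train of balanced trees whose size grows as an explicit power of $r$. Both customary formats are strictly slower. The exponent is $12/(c+\sqrt{24c})$ for tensor trains in the best possible ordering, and $12/(2c+\sqrt{24c})$ for the balanced tree in the natural ordering. The main tool is a lower bound for the rank of a low-energy tensor with respect to an arbitrary subset of its indices.

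**Mathematics Subject Classification (2020)** 15A69 · 41A25 · 41A46 · 65F15 · 82B20

## 1 Introduction

Variational problems in many dimensions are often solved on sets of tensors of low rank. For the tensor train (TT) format [23], Holtz, Rohwedder and Schneider [16] showed that the minimal ranks are ranks of matricizations and that fixing them defines a manifold. They proposed to minimize the Rayleigh quotient on this manifold, which is also the aim of the DMRG algorithm [30]. They further observed that the ranks depend on the ordering of the indices [16, Remark 1], and they conjectured that their theory extends to the hierarchical format of [15]. This extension was carried out in [28].

There is thus one variational method for every dimension tree, and the geometry does not say which of them converges fastest. Exact representations in different trees have been compared in [4, 14], and there are procedures for adapting the tree or the ordering to a given tensor [1, 9]. We know of no previous determination of the optimal rate over all trees for a gapless eigenvalue problem. The difficulty lies in the lower bound. It has to cover every tree, including those whose nodes are scattered sets of indices. It also has to cover every tensor of low energy, and for large $d$ such a tensor may be almost orthogonal to the eigenvector.

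Critical chains are the natural test case, because their errors are observed to decay algebraically in the rank $r$ [27]. Algebraic upper bounds for tensor trains follow from bounds on Rényi entropies [17, 29]; see also [7]. Lower bounds for the subclass of Gaussian tensor trains are given in [12]. For tensor trains in the natural ordering, a heuristic argument of Pollmann, Mukerjee, Turner and Moore [26], based on the singular value distribution of [5], predicts the error $r^{-12/(c+\sqrt{12c})}$ per site.

In this paper we solve the problem of the optimal tree for the critical free-fermion chains defined in Sect. 2. Formats are compared by the exponent of the error as a function of the largest rank. Theorem 1 in Sect. 3 states that the optimal exponent is $12/(c+\sqrt{18c})$. Although the operator couples only neighbours on a line, no tensor train attains this exponent in any ordering, and neither does the usual balanced tree. The theorem also shows that, for these chains, no tree reaches the rate predicted in [26].

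Section 4 collects spectral properties of a matrix of Hilbert type. In Sect. 5 we construct the approximations. Section 6 contains the central estimate, Theorem 2, which bounds the rank of a low-energy tensor with respect to an arbitrary set of indices. In Sect. 7 we show that every tree has a node to which this estimate applies.

## 2 Dimension trees and the model problem: notation and definitions

### 2.1 Dimension trees

We call $1,\dots,d$ the *sites*. For $U\in(\mathbb C^n)^{\otimes d}$ and a set $A$ of sites, $\operatorname{rank}_AU$ is the rank of the matricization with row indices in $A$. We write $\sigma_{A,1}\ge\sigma_{A,2}\ge\dots$ for its singular values, and
$$\tau_A=\sum_{i>r}\sigma_{A,i}^2 .$$

A *dimension tree* $\mathcal T$ is a binary tree of sets of sites. Its root is $\{1,\dots,d\}$, its leaves are the singletons, and every other node, like the root, is the disjoint union of its two children. We put
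$$\mathbb T(\mathcal T,r)=\{U:\ \operatorname{rank}_AU\le r\ \text{ for all }A\in\mathcal T\}.$$
Three kinds of trees will be singled out.

- A *train* consists of the singletons and the sets $\{\pi(1),\dots,\pi(x)\}$ for a permutation $\pi$. For $r\ge n$ it gives the TT format in the ordering $\pi$.
- The *balanced tree* on an interval is obtained by repeatedly splitting intervals into two intervals whose lengths differ by at most one.
- The *comb* of block length $\ell$ is obtained by dividing the sites into consecutive blocks of length $\ell$, the last one possibly shorter. Its nodes are those of the balanced trees on the blocks, together with the union of the first $i$ blocks for every $i$.

Networks of comb shape have been used numerically in [6].

### 2.2 The model operator

Fix an integer $m\ge1$, and let $n=2^m$ and $c=m/2$. Each site consists of $m$ factors $\mathbb C^2$. We label these factors by $(x,\nu)$ and order them lexicographically. With the Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, let $\gamma_{2x-1,\nu}$ and $\gamma_{2x,\nu}$ act as $\mathsf X$ and $\mathsf Y$, respectively, on the factor $(x,\nu)$, and as $\mathsf Z$ on all preceding factors. These Majorana operators are Hermitian, anticommute and have square one. We call $2x-1$ and $2x$ the *positions* of the site $x$. Our operator is
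$$H=\mathrm i\sum_{\nu=1}^m\sum_{j=1}^{2d-1}\gamma_{j,\nu}\gamma_{j+1,\nu}. \tag{1}$$
It is real symmetric and couples only neighbouring sites. For $m=1$ it is the critical Ising chain $-\sum\mathsf Z_x-\sum\mathsf X_x\mathsf X_{x+1}$. For $m=2$ it is equivalent to the XX chain, with two spins per site.

Let $E_0$ be the lowest eigenvalue of $H$, and write $\mathcal E(U)=\langle U,(H-E_0)U\rangle$. The quantity we study is
$$e(\mathcal T,r)=\frac1d\min\{\mathcal E(U):\ U\in\mathbb T(\mathcal T,r),\ \|U\|=1\}. \tag{2}$$

### 2.3 The fermionic description

We recall some standard facts [3, 20, 24]. Let $h$ be the $2d\times2d$ matrix whose nonzero entries are $h_{j,j+1}=\mathrm i=-h_{j+1,j}$. Its eigenvalues are $2\cos(\pi k/(2d+1))$, $k=1,\dots,2d$. Hence $h$ is invertible, and
$$\#\{\lambda\in\operatorname{spec}h:\ |\lambda|\le t\}\le Cdt\qquad(t\ge1/d). \tag{3}$$
Put $S=\operatorname{sign}h$ and $P=(1+S)/2$. These matrices also act on $\mathbb C^{2d}\otimes\mathbb C^m$, trivially in the second factor.

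Let $\gamma(f)=\sum f_{j,\nu}\gamma_{j,\nu}$, and put $b(f)=\gamma(f)^*/\sqrt2$ for $f\in\operatorname{ran}P$. The $b(f)$ are the annihilation operators of a Fock space over $\operatorname{ran}P$. Its vacuum $\Omega$ is the normalized eigenvector for $E_0$. For a matrix $k=PkP\ge0$, let
$$N(k)=\sum_{j,\nu}b(k^{1/2}e_{j,\nu})^*\,b(k^{1/2}e_{j,\nu}).$$
This expression is linear in $k$, and
$$H-E_0=2N(hP),\qquad \gamma(f)=\sqrt2\,\big(b(Pf)+b(Pf)^*\big)\quad\text{for real }f. \tag{4}$$

If $X$ is a real subspace of even dimension, the $\gamma(f)$ with $f\in X$ generate a full matrix algebra $\mathfrak A(X)$. Let $\rho_X$ be the density matrix of $\Omega$ on this algebra. Write the eigenvalues of the compression $S_X$ as $\pm\tanh(\omega_i/2)$ with $\omega_i\in[0,\infty]$. Then $\rho_X$ is unitarily equivalent to
$$\bigotimes_i\frac{\operatorname{diag}(1,e^{-\omega_i})}{1+e^{-\omega_i}} . \tag{5}$$
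We call the $\omega_i$ the *parameters* of $\rho_X$.

Suppose that $X$ is spanned by the positions of an interval $A$ of sites. Then the eigenvalues of $\rho_X$ are the squared singular values $\sigma_{A,i}^2$ of $\Omega$. Since $S^2=1$, the numbers $\operatorname{sech}(\omega_i/2)$, each counted twice, are the singular values of the block of $S$ between $A$ and its complement. All this remains true if $h$ is replaced by another invertible, purely imaginary Hermitian matrix.

### 2.4 Conventions and exponents

Our asymptotic parameter is a length $\xi\to\infty$, and $L=\log\xi$. Constants may depend on $m$ and on parameters declared to be fixed. They never depend on $d$, $\xi$ or the tree. The Frobenius norm and the trace norm are denoted by $\|\cdot\|_2$ and $\|\cdot\|_1$.

A matrix $\Delta$ is called *negligible* if $\|\Delta\|_2^2=o(L)$. It is then the sum of a matrix of rank $o(L)$ and a matrix of norm $o(1)$. Thus, if the counting function of the singular values of some matrix, divided by $L$, has a continuous limit, a negligible perturbation does not change this limit.

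For $0<\alpha<1$ and $a>0$ we define
$$g(\alpha)=\frac c{12}\Big(\frac1\alpha-\alpha\Big),\quad \mathcal I(\alpha)=\frac c{12}\Big(\frac1\alpha-1\Big)^2,\quad \mathcal D(\alpha)=\frac c{6\alpha},\quad \theta_c(a)=\frac{c+\sqrt{12ca}}6 .$$
For $q\in\{1,2\}$, direct computation gives
$$\frac g\alpha-\Big(\frac1\alpha-1\Big)\mathcal D=-\mathcal I,\qquad \frac g\alpha\ge\mathcal I,\qquad q\mathcal D=\theta_{qc}(q\mathcal I). \tag{6}$$
Finally, for $0\le\beta\le1$, let
$$y_1(\beta)=\theta_c(2-\beta),\qquad y_2(\beta)=\beta\,\theta_{2c}\Big(\frac{2-\beta}\beta\Big)=\frac{2c\beta+\sqrt{24c\beta(2-\beta)}}6 . \tag{7}$$
The function $y_1$ decreases and $y_2$ increases. They meet at $\beta=\frac12$, where both equal $(c+\sqrt{18c})/6$.

## 3 The optimal rate of convergence: main result

**Theorem 1** (Exact rates and the optimal tree) *Let $H$ be the operator (1), with $m$ fixed. The following statements hold as $r\to\infty$, uniformly in $d\ge r^2$, for real as well as for complex tensors.*

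(a) *The minimum over all dimension trees satisfies*
$$\min_{\mathcal T}e(\mathcal T,r)=r^{-\frac{12}{c+\sqrt{18c}}+o(1)} .$$
*This rate is attained by the comb of block length $\lceil r^{3/(c+\sqrt{18c})}\rceil$.*

(b) *The minimum over the trains of all orderings satisfies*
$$\min_{\mathcal T\ \mathrm{train}}e(\mathcal T,r)=r^{-\frac{12}{c+\sqrt{24c}}+o(1)} .$$
*This rate is attained by the natural ordering.*

(c) *For the balanced tree on $\{1,\dots,d\}$,*
$$e(\mathcal T,r)=r^{-\frac{12}{2c+\sqrt{24c}}+o(1)} .$$

The first values of the exponents are as follows.

| $c$ | optimal tree | best train | balanced tree | prediction of [26] for trains |
|---|---|---|---|---|
| $1/2$ | 3.43 | 3.03 | 2.69 | 4.07 |
| $1$ | 2.29 | 2.03 | 1.74 | 2.69 |
| $2$ | 1.50 | 1.34 | 1.10 | 1.74 |

*Remark 1* The optimal block length balances two effects. Suppose that the error per site is to be $\xi^{-2}$ and that the blocks have length $\xi^\beta$. Longer blocks leave fewer cuts along the train, so each cut may discard more. The rank needed there is $\xi^{y_1(\beta)}$. A block, however, has two end points, and it needs the rank $\xi^{y_2(\beta)}$. The two ranks agree for blocks of length $\sqrt\xi$. Part (a) says that no other arrangement of the indices improves on this balance.

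*Remark 2* The argument of [26] charges an energy of order $1/\xi$ for each unit of discarded weight. Our proof shows that the discarded components involve all length scales, including the shortest, and that the correct charge is $\xi^{o(1)}$. Numerical fits for ranks up to 64 are close to the values of [26], see [25], whereas some recent computations find smaller exponents for the correlation length [22, 32]. Theorem 1 is asymptotic, and we do not estimate its $o(1)$ terms.

## 4 A matrix of Hilbert type

Let $h_\infty$ be the analogue of $h$ on $\mathbb Z$. By Fourier transformation, the matrix $\Gamma=-\mathrm i\operatorname{sign}h_\infty$ has the entries $\Gamma_{jk}=2/(\pi(k-j))$ for odd $k-j$, and zero otherwise. Number the positions on each side of a cut by their distance $1,2,\dots$ from it. Then
$$\Gamma=\begin{pmatrix}D&G\\-G&-D\end{pmatrix},\qquad D_{jk}=\frac{2\cdot\mathbf 1_{j-k\text{ odd}}}{\pi(j-k)},\qquad G_{jk}=\frac{2\cdot\mathbf 1_{j+k\text{ even}}}{\pi(j+k-1)} .$$
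The Cauchy matrix $G$ is positive semidefinite. The identity $\Gamma^2=-1$ gives
$$DG=GD,\qquad D^TD=1-G^2. \tag{8}$$
Part (a) of the next lemma is a version of a result of Widom [31].

**Lemma 1** *Let $1\le\ell<\ell'$ be integers with $\Lambda=\log(\ell'/\ell)\to\infty$. Let $F$ be the projector onto the indices $2\ell<j\le2\ell'$, and put $G_F=FGF$.*

(a) *For fixed $\omega>0$, the matrix $G_F$ has $\omega\Lambda/\pi^2+o(\Lambda)$ eigenvalues above $\operatorname{sech}(\omega/2)$.*

(b) *Fix $\omega_*>0$. Let $Q$ be the spectral projector of $G_F$ for the eigenvalues above $\sigma=\operatorname{sech}(\omega_*/2)$. Then*
$$\|[\Gamma,Q\oplus Q]\|_2^2=o(\Lambda),\qquad |f_j|^2\le C\|f\|^2/j\quad(f\in\operatorname{ran}Q).$$
*The compression of $D$ to $\operatorname{ran}Q$ has norm at most $\tanh(\omega_*/2)$. For $\omega\le\omega_*$, it has $\omega\Lambda/\pi^2+o(\Lambda)$ singular values not exceeding $\tanh(\omega/2)$.*

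*Proof* (a) The matrix $G_F$ has one block for each parity of the indices. Identify a block with an integral operator whose kernel is constant on squares of side two. Up to $O(1)$ in $\|\cdot\|_2$, this kernel is $1/(\pi(u+u'))$ on an interval of logarithmic length $\Lambda+O(1)$. The substitution $u=e^t$ turns it into a truncated convolution with kernel $1/(2\pi\cosh(t/2))$ and symbol $\operatorname{sech}(\pi p)$.

By the theorem of Kac, Murdock and Szegő [18], the number of eigenvalues of this operator above $s>0$ is $\frac{\Lambda}{2\pi}|\{p:\operatorname{sech}(\pi p)>s\}|+o(\Lambda)$. Adding the two blocks gives (a).

(b) Partial fractions show that
$$|(DG)_{jk}|\le C\,\frac{1+|\log(j/k)|}{j+k}.$$
The squares of the right-hand side, summed over $j\le s<k$, are bounded uniformly in $s$. Hence $[F,G]$ and $[F,DG]$ are $O(1)$ in $\|\cdot\|_2$. In particular, $\|[G,Q]\|_2=O(1)$.

Let $p$ be a fixed polynomial with $p(0)=0$. With errors $O(1)$ in $\|\cdot\|_2$, (8) yields
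$$Dp(G_F)\approx Dp(G)F\approx FDp(G)=Fp(G)D\approx p(G_F)D .$$
Choose $p(\lambda)/\lambda$ bounded by $2/\sigma$ on $[0,1]$, and within $\epsilon$ of $\mathbf 1_{\lambda>\sigma}/\lambda$ wherever $|\lambda-\sigma|>\epsilon$. By (a) and $\|G_F\|_2^2=O(\Lambda)$,
$$\|Q-p(G_F)\|_2^2\le C\epsilon\Lambda+o(\Lambda).$$
Since $\epsilon$ is arbitrary, $\|[D,Q]\|_2^2=o(\Lambda)$. This proves the commutator estimate.

It follows from (8) that $(QDQ)^T(QDQ)$ is bounded above by $Q(1-G_F^2)Q$ and differs from it by $o(\Lambda)$ in trace norm. Together with (a), this gives the assertions on the compression of $D$. Finally, every $f\in\operatorname{ran}Q$ equals $G_Ff'$ with $\|f'\|\le\|f\|/\sigma$, and the $j$-th row of $G$ has squared norm at most $C/j$. ∎

## 5 Construction of the approximations

### 5.1 A reference tensor

Let $d\ge\xi$. Multiply the entries of $h$ that connect different sites by $1-1/\xi$, and call the result $\tilde h$. The entries inside the sites form a unitary matrix, so that
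$$\|\tilde h-h\|\le1/\xi,\qquad 1/\xi\le|\lambda|\le2\quad(\lambda\in\operatorname{spec}\tilde h).$$
Let $\tilde S=\operatorname{sign}\tilde h$, and let $\tilde\Omega$ be the corresponding vacuum. It can be chosen real.

**Lemma 2** (a) *We have $\mathcal E(\tilde\Omega)\le CdL\xi^{-2}$.*

(b) *Fix $0<\alpha<1$. Uniformly over all intervals $A$, the singular values of $\tilde\Omega$ satisfy*
$$\log\sum_i\sigma_{A,i}^{2\alpha}\le2g(\alpha)\log\min(|A|,\xi)+o(L).$$
*For $A=\{1,\dots,x\}$, the left-hand side is also at most $g(\alpha)L+o(L)$.*

*Proof* We use the principal value integrals
$$\operatorname{sign}\lambda=\frac1\pi\int_{\mathbb R}\frac{dy}{\lambda-\mathrm iy},\qquad \zeta(\lambda):=\frac2\pi\arctan(\xi\lambda)=\frac1\pi\int_{|y|>1/\xi}\frac{dy}{\lambda-\mathrm iy}.$$
Let $R$ and $\tilde R$ be the resolvents of $h$ and $\tilde h$ at $\mathrm iy$. Traces and singular values below refer to a single value of $\nu$.

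(a) Since $\operatorname{tr}\tilde h(S-\tilde S)\le0$,
$$\mathcal E(\tilde\Omega)=\frac m2\operatorname{tr}h(S-\tilde S)\le\frac m{2\xi}\|S-\tilde S\|_1 .$$
We have $|\operatorname{sign}\lambda-\zeta(\lambda)|\le\min(1,1/(\xi|\lambda|))$. By (3) and Weyl's inequality, $S-\zeta(h)$ and $\tilde S-\zeta(\tilde h)$ therefore have trace norm at most $CdL/\xi$. For $|y|>1/\xi$, the resolvent identity and (3) give
$$\|R-\tilde R\|_1\le\frac2\xi\|R\|_2^2\le\frac{Cd}\xi\min(|y|^{-1},y^{-2}).$$
Integration over $y$ proves (a).

(b) Consider first the block of a matrix between the two sides of one cut. For the resolvent of a tridiagonal matrix this block has rank at most one. We have $\|\tilde R\|\le\xi$ and $\|R-\tilde R\|\le1/(\xi y^2)$. Using the first bound for $|y|\le1/\xi$ and the second for $|y|>1/\xi$, we find that the blocks of $\tilde S$ and $\zeta(h)$ differ by $O(1)$ in $\|\cdot\|_2$.

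The symbol of $\zeta(h_\infty)$ is a Poisson integral of the symbol of $\operatorname{sign}h_\infty$. Thus
$$\zeta(h_\infty)_{jk}=\mathrm ie^{-t|j-k|}\Gamma_{jk},\qquad 2\sinh t=1/\xi .$$
By the method of images and $d\ge\xi$,
$$|\zeta(h)_{jk}-\zeta(h_\infty)_{jk}|\le\frac C{j+k}+\frac C{4d+2-j-k}.$$
The squares of these errors have a bounded sum over $j\le2x<k$. In distance coordinates, the block of $-\mathrm i\tilde S$ at any cut is therefore a submatrix of $(e^{-t(j+k-1)}G_{jk})$, up to $O(1)$ in $\|\cdot\|_2$.

Now let $K$ be the block of $\tilde S$ between $A$ and its complement, and let $\ell=\min(|A|,\xi)$. At each end of $A$, discard the entries with $\max(j,k)>\ell$, and drop the exponential factor in the others. This costs another $O(1)$ and leaves a direct sum of at most two submatrices of $(G_{jk})_{j,k\le\ell}$. By Lemma 1(a), the singular values $s_i$ of $K$ satisfy
$$\#\{i:\ s_i>\operatorname{sech}(\omega/2)\}\le\frac{q\,\omega\log\ell}{\pi^2}+o(L). \tag{9}$$
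Here $q=2$ in general, and $q=1$ for $A=\{1,\dots,x\}$.

For the small singular values we use a rational function of Newman's type [21]. Let
$$p(\lambda)=\prod_{l=0}^{\lceil\log_2\xi\rceil}\frac{2^{1-l}-\lambda}{2^{1-l}+\lambda}.$$
Then $|p|\le1/3$ on $[1/\xi,2]$, and $p(-\lambda)=1/p(\lambda)$. For even $k$, the function $(1-p^k)/(1+p^k)$ has degree $O(kL)$ and no real poles. It is within $3^{1-k}$ of the sign function on $\operatorname{spec}\tilde h$. Up to a matrix of rank four, $\tilde h$ is block diagonal with respect to $A$. Hence $K$ is within $3^{1-k}$ of a matrix of rank $O(kL)$, and
$$\sum_is_i^\alpha\le CL. \tag{10}$$

Define $f_\alpha(\operatorname{sech}(\omega/2))=\log(1+e^{-\alpha\omega})-\alpha\log(1+e^{-\omega})$. The function $f_\alpha$ is increasing, and $0\le f_\alpha(s)\le s^{2\alpha}$. By (5), the quantity to be estimated is $c\sum_if_\alpha(s_i)$. By (10), the terms with $s_i\le\epsilon$ contribute at most $C\epsilon^\alpha L$. For the others we use (9) and
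$$\frac c{\pi^2}\int_0^\infty f_\alpha(\operatorname{sech}(\omega/2))\,d\omega=g(\alpha).$$
Letting $\epsilon\to0$ completes the proof. ∎

### 5.2 Truncation on a tree

The idea of replacing a tensor by an ensemble of low-rank tensors with almost the same local properties is taken from Huang [17]. We need a version for trees in which the error is linear in the discarded weights. We say that $A$ *splits* a set $I$ if $A\cap I\ne\emptyset$ and $I\not\subset A$.

**Lemma 3** *Let $\|U\|=1$. There are tensors $U_{\mathbf i}\in\mathbb T(\mathcal T,r)$ with $\sum\|U_{\mathbf i}\|^2=1$ such that every operator $B$ acting on a set $I$ of sites satisfies*
$$\sum_{\mathbf i}\|BU_{\mathbf i}\|^2\le2\|BU\|^2+8\|B\|^2\sum_{A\in\mathcal T\text{ splits }I}\tau_A .$$
*If $U$ is real, the $U_{\mathbf i}$ can be taken real.*

*Proof* For each node $A$, divide a complete ordered basis of left singular vectors of $U$ into consecutive groups of size $r$, the last one possibly smaller. Let $\Pi_{A,0},\Pi_{A,1},\dots$ be the corresponding projectors, acting on the sites in $A$. Put
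$$U_{\mathbf i}=\prod_A\Pi_{A,i_A}U,$$
where each node acts before its descendants. An operator that acts after $\Pi_{A,i_A}$ is supported inside $A$ or outside $A$. Hence $\operatorname{rank}_AU_{\mathbf i}\le r$.

Let $V_A=\Pi_{A,0}+\sum_{i\ge1}z_{A,i}\Pi_{A,i}$, with independent uniformly distributed phases $z_{A,i}$. These operators are unitary, and
$$\sum_{\mathbf i}\|BU_{\mathbf i}\|^2=\mathbb E\,\Big\|B\prod_AV_AU\Big\|^2 .$$
We may let the nodes containing $I$ act first and the nodes disjoint from $I$ act last. The latter do not change the norm. The former do not change the reduced density matrix on the smallest node containing $I$, because $V_A$ commutes with the reduced density matrix of $U$ on $A$. So only the nodes that split $I$ need to be retained.

Let $\Pi_1,\dots,\Pi_l$ be the leading projectors of these nodes in their order of application, and let $\tau$ be the sum of their weights $\tau_A$. Put $U_j=\Pi_j\cdots\Pi_1U$ and $\kappa=1-\operatorname{Re}\langle U,U_l\rangle$. As in the quantum union bound [13],
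$$\kappa=\operatorname{Re}\sum_j\langle(1-\Pi_j)U,(1-\Pi_j)U_{j-1}\rangle\le\sqrt{\tau\,(1-\|U_l\|^2)}\le\sqrt{2\tau\kappa}.$$
For the retained product this gives $\mathbb E\|\prod V_AU-U\|^2=2\kappa\le4\tau$, and the assertion follows. ∎

**Lemma 4** *Fix $\delta>0$. Let $d\ge\xi$, and let all nodes of $\mathcal T$ be intervals. Every unit tensor $U$ satisfies*
$$d\,e(\mathcal T,r)\le C\Big(\mathcal E(U)+d\xi^{-2}+\xi^\delta L\sum_{A\in\mathcal T}\tau_A\Big).$$

*Proof* Take a smooth function $0\le\psi\le1$, supported in $[\frac12,4]$ and equal to one on $[1,2]$. Let $s$ run through the powers of two in $[1,2\xi]$. Put $B_{s,j,\nu}=b(\psi(sh)e_{j,\nu})$ and
$$H'=\sum_s\frac4s\sum_{j,\nu}B_{s,j,\nu}^*B_{s,j,\nu}.$$
By (3) and (4),
$$H-E_0\le H'+Cd\xi^{-2},\qquad H'\le C(H-E_0).$$

By Jackson's theorem, $\psi(s\,\cdot)$ is within $C/\xi$ of a polynomial of degree at most $s\xi^\delta$ on $[-2,2]$. Up to an error $C/\xi$ and a unitary factor on the left, $B_{s,j,\nu}$ thus acts on an interval of $O(s\xi^\delta)$ sites around the position $j$. For given $s$, each node splits $O(s\xi^\delta)$ of these intervals.

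Applying Lemma 3 to every term of $H'$, we obtain the asserted bound for $\sum\mathcal E(U_{\mathbf i})$. At least one of the normalized $U_{\mathbf i}$ satisfies the same bound. ∎

### 5.3 Proof of the upper bounds in Theorem 1

We apply Lemma 4 to $\tilde\Omega$. By Lemma 2(a), the estimate $e(\mathcal T,r)\le\xi^{-2+o(1)}$ follows once we know that
$$\sum_{A\in\mathcal T}\tau_A\le d\,\xi^{-2+o(1)}. \tag{11}$$
As in [29], we use
$$\tau_A\le\sigma_{A,r}^{2-2\alpha}\sum_i\sigma_{A,i}^{2\alpha}\le r^{1-1/\alpha}\Big(\sum_i\sigma_{A,i}^{2\alpha}\Big)^{1/\alpha}.$$
Choose $\alpha$ with $\mathcal I(\alpha)=2-\beta$. Lemma 2(b) and (6) give
$$\tau_{\{1,\dots,x\}}\le\xi^{\beta-2+o(1)}\qquad\text{if }r\ge\xi^{y_1(\beta)}. \tag{12}$$
For $\beta>0$, choose instead $\alpha$ with $2\mathcal I(\alpha)=(2-\beta)/\beta$. Then $2g(\alpha)/\alpha\ge1$, and we obtain for every interval $A$
$$\tau_A\le\min(|A|,\xi)\,\xi^{-2+o(1)}\qquad\text{if }r\ge\xi^{y_2(\beta)}\text{ and }\min(|A|,\xi)\le2\xi^\beta. \tag{13}$$

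For part (a), let $\xi=r^{1/y_1(1/2)}$ and take the comb of block length $\lceil\sqrt\xi\rceil$. It has $O(d/\sqrt\xi)$ initial unions of blocks, to which (12) applies. The lengths of its other nodes add up to $O(dL)$, and (13) applies to them. This proves (11).

For part (b), let $\xi=r^{1/y_1(0)}$ and use (12). For part (c), let $\xi=r^{1/y_2(1)}$ and use (13). Here $O(d/\xi)$ nodes are longer than $\xi$, and the lengths of the others add up to $O(dL)$. In all three cases $\xi\le r^2\le d$, and the tensors constructed are real. ∎

## 6 A lower bound for the rank with respect to an arbitrary set

### 6.1 Local weights and lifetimes: statement of the bound

Let $U$ be a unit tensor. Put $P_v=\mathbf 1_{[1/v,\infty)}(h)$ and $P_\infty=P$. For a set $I$ of sites, let $\mathbf 1_I$ be the projector onto its positions, and define
$$w_v(I)=\langle U,N(P_v\mathbf 1_IP_v)U\rangle=\sum_{j\text{ in }I,\ \nu}\|b(P_ve_{j,\nu})U\|^2 . \tag{14}$$
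This additive set function measures the excitations of energy at least $1/v$ near $I$.

Next we describe the geometry of a set $A$ inside an interval $W$. Colour the sites of $W$ according to whether they belong to $A$. A *run* is a maximal interval of one colour, and a *change* is a cut between two runs. A run is *inner* if it contains no end point of $W$.

We repeatedly recolour a shortest inner run, as in the simplification procedure of persistent homology [10]. Each step removes two changes, and we call the length of the recoloured run their *lifetime*. Changes that are never removed have infinite lifetime. The recoloured lengths are nondecreasing. Let $\chi_v$ be the colouring obtained after all steps of length less than $v$. Its inner runs have length at least $v$. If there were at most $k$ changes initially, then
$$\chi_v\text{ differs from the original colouring on at most }kv\text{ sites.} \tag{15}$$

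**Theorem 2** (Rank with respect to an arbitrary set) *Fix $\delta>0$, $a>0$, $J\in\mathbb N$ and $q\in\{1,2\}$, and put $v_j=\lfloor\xi^{j\delta}\rfloor$. For a sequence $\xi\to\infty$, let $U$ be a unit tensor, $A$ a set of sites with $\operatorname{rank}_AU\le r\le\xi^C$, and $W$ an interval with $w_\infty(W)\le C$. Suppose that there are intervals $I_1\subset\dots\subset I_J\subset W$ with the following properties.*

(i) *There are $q$ changes of lifetime at least $v_j$, at mutual distance at least $10v_j$, such that $I_j$ contains their full neighbourhoods of radius $v_{j+1}$.*

(ii) $w_{v_{j+1}}(I_j)\le\xi^{-a\delta(J+1-j)-\delta}$.

*Then*
$$\log r\ge\big(J\delta\,\theta_{qc}(a)-o(1)\big)L .$$

We call the range of lengths between $v_{j-1}$ and $v_j$ the $j$-th *level*. In Sects. 6.2 and 6.3 we find, on almost all of each level, places where $A$ looks like a half-line. In Sects. 6.4 and 6.5 we use them to build a projector that selects a rare component of $\Omega$ of high rank. Condition (ii) forces $U$ to contain the same component, and Sect. 6.6 turns this into a bound for $r$.

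### 6.2 The number of changes

The first step uses the local energy as an entanglement witness, cf. [8].

**Lemma 5** *If $w_\infty(W)\le C$ and $\operatorname{rank}_AU\le r$, then $A$ has at most $C'(1+\log r)$ changes in $W$.*

*Proof* We take $\nu=1$ and suppress this index. Put $Z_x=-\mathrm i\gamma_{2x-1}\gamma_{2x}$. The operator $-\mathrm i\gamma_{2x}\gamma_{2x+1}$ is a product $O_x\otimes O'_{x+1}$ of Hermitian unitaries, which anticommute with $Z_x$ and $Z_{x+1}$, respectively. Let
$$M_x=O_x\otimes O'_{x+1}+\tfrac12(Z_x+Z_{x+1}).$$
Anticommuting Hermitian unitaries satisfy $\langle O\rangle^2+\langle Z\rangle^2\le1$. In a product state of the two sites, the expectation of $M_x$ is therefore at most $\max_z(1-z^2+z)=5/4$.

In $\Omega$ this expectation tends to $4/\pi>1.273$ as the distance of $x$ from the ends of the chain grows. Indeed, the local spectral measures of $h$ converge to those of $h_\infty$, which have no atoms. By (4), the expectations of $\gamma_j\gamma_k$ in $U$ and in $\Omega$ differ by at most $C(\|b(Pe_j)U\|+\|b(Pe_k)U\|)$. Since $w_\infty(W)\le C$, we have $\langle U,M_xU\rangle\ge1.27$ for all but $O(1)$ cuts in $W$.

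Take $k$ changes with this property whose pairs of sites are disjoint. Process the pairs one after another. For each pair, with probability $\frac12$ measure $O_x$ and $O'_{x+1}$ separately, and score twice the product of the outcomes. Otherwise measure $Z_x$ and $Z_{x+1}$, and score the sum of the outcomes. All scores lie in $[-2,2]$. In the state $U$, their mean is therefore at least $1.26$ with probability at least $0.01$.

A tensor of rank one with respect to $A$ keeps this rank under the measurements. For such a tensor every conditional expected score is at most $5/4$. By Azuma's inequality, the same event then has probability at most $e^{-k/C}$.

Finally, write $U$ as a sum of at most $r$ orthogonal tensors of rank one with respect to $A$. The Cauchy–Schwarz inequality gives $0.01\le re^{-k/C}$. Since at least half of any set of changes have disjoint pairs of sites, the lemma follows. ∎

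### 6.3 Cells

A *cell* $(x,\ell,\ell')$ consists of two *sides*: the sites to the left and to the right of the cut $x$ whose distance from $x$ lies in $(\ell,\ell']$. Its *depth* is $\log(\ell'/\ell)$. The *mass* of a subset of the cell is the sum of the reciprocal distances of its sites from $x$. A cell is *clean* if its two sides can be given opposite colours so that the sites whose actual colour is different have mass $O(1/L)$.

**Lemma 6** *Suppose that $A$ has $O(L)$ changes in $W$. Let $x_0$ be a change of lifetime at least $v_j$, at distance more than $3v_j$ from the ends of $W$. Then there are $O(\log L)$ disjoint clean cells within distance $3v_j$ of $x_0$. Each has inner radius at least $Lv_{j-1}$ and depth at least $\sqrt L$, and their depths add up to $\delta L+o(L)$.*

*Proof* Let $\eta=L^{-2}$. We construct a sequence of pairs $(x,v)$, where $x$ is a change of lifetime at least $v$. The first pair is $(x_0,v_j)$.

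Given $(x,v)$, call a change $y\ne x$ *disturbing* if $|y-x|\le2v$ and its lifetime is at least $\eta|y-x|$. Let $v'$ be the largest distance from $x$ of a disturbing change, with $v'=0$ if there is none. We record the cell $(x,2v',v)$, unless it is empty.

This cell is clean. To see this, give its sides their colours in $\chi_v$. A site of the wrong colour lies in a recoloured run of some length $u<v$, and this run lies on one side of $x$. Its far end is a change of lifetime $u$, at a distance $t\in(v',2v]$ from $x$. This change is not disturbing, so $u<\eta t$. Hence the run has mass at most $2\eta$. There are $O(L)$ recoloured runs, so the total mass is $O(1/L)$.

If $v'=0$, we stop. Otherwise let $y$ be a disturbing change at distance $v'$. Both $x$ and $y$ have lifetime at least $\eta v'$. Their neighbourhoods of radius $4\eta v'$ are disjoint, and both lie within distance $4v$ of $x$. We continue with $(x,\eta v')$ or $(y,\eta v')$, choosing the centre whose neighbourhood contains fewer of the original changes.

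In each step, the number of changes within distance $4v$ of the centre is at least halved. So there are $O(\log L)$ steps. Each step omits a range of radii of logarithmic length at most $\log(2/\eta)$. All cells recorded from the pair $(x,v)$ onwards lie within distance $3v$ of $x$. Those recorded in later steps lie within distance $2v'$ of $x$, so the cells are disjoint.

It remains to restrict the radii to integers that are at least $Lv_{j-1}$, and to discard the cells of depth below $\sqrt L$. The total loss of depth is $O(\sqrt L\log L)$. ∎

By Lemma 5, we may apply Lemma 6 to the $q$ changes of each level. The cells of one level are disjoint. From every cell we remove the sites of the wrong colour and the sites that lie in a cell of a lower level. For a cell of level $j$ there are $O(v_{j-1})$ sites of the second kind, so the removed sites have mass $O(1/L)$. We call the remaining sites *active*.

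The end points of all sides divide $W$ into $O(\log L)$ intervals, and in each of them the active sites have a single colour. Hence
$$\text{the sequence of active sites changes colour }O(\log L)\text{ times.} \tag{16}$$

### 6.4 Almost independent subspaces for the levels

Put $k_j=P_{v_{j+1}}\mathbf 1_{I_j}P_{v_{j+1}}$.

**Lemma 7** *Fix $\omega_*>0$ and an even integer $M\ge2$. There are mutually orthogonal real subspaces $X_j,Y_j$, $1\le j\le J$, of even dimension with the following properties. The space $X=\bigoplus X_j$ is supported on the active sites in $A$, and $Y=\bigoplus Y_j$ is supported on the other active sites. Moreover:*

(a) *$\dim(X\oplus Y)\le C_0L$, with $C_0$ independent of $M$. The block of $S$ between $X\oplus Y$ and its orthogonal complement is negligible.*

(b) *$\|S_X-\bigoplus_jS_{X_j}\|=o(1)$ and $\|S_X\|\le\tanh(\omega_*/2)+o(1)$.*

(c) *For every fixed $\omega\in(0,\infty]$, the number of parameters of $\rho_{X_j}$ not exceeding $\omega$ is $qc\,\delta L\min(\omega,\omega_*)/\pi^2+o(L)$.*

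(d) *If $f\in X_i\oplus Y_i$ and $i\le j$, then $\|(1-k_j)Pf\|\le C\xi^{-M\delta}\|f\|$.*

*Proof* We first work with $S_\infty=\mathrm i\Gamma$ in place of $S$. On both sides of each cell we place the space $\operatorname{ran}Q\otimes\mathbb R^m$ of Lemma 1(b), and we set its vectors to zero on the removed sites. By the pointwise bound of that lemma, this changes the orthogonal projectors by $o(1)$ in norm, uniformly in the cell. The commutator estimate and the assertions on singular values therefore persist, with an additional $o(1)$ in the norm bound.

The resulting spaces have disjoint supports. Collect them by level and colour into spaces $X_j'$ and $Y_j'$. The depths of one level add up to $q\delta L+o(L)$, and summing the commutator estimates gives (a) for these spaces.

On $\bigoplus X_j'$, write the compression of $S_\infty$ as $S^0+\Delta$, where $S^0$ is its block diagonal part with respect to the cells. Then $\Delta$ is negligible and $\|S^0\|\le\tanh(\omega_*/2)+o(1)$. Property (c) follows from Lemma 1(b), since there are $m=2c$ copies and each parameter corresponds to two singular values.

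We now pass to subspaces of codimension $o(L)$, which does not affect (a) or (c). First, we require the vectors of each $X_j'$ to be orthogonal to $o(L)$ leading singular vectors of $\Delta$, chosen so that $\Delta$ has norm $o(1)$ on their complement. This gives (b).

Secondly, let $O$ be the interval of positions within $3v_j$ sites of one of the changes of level $j$. We require the part of $f\in X_j'$, or of $f\in Y_j'$, in $O$ to have the form $h^Mf'$, with $f'$ supported in $O$ and vanishing at its first and last $M$ positions. This imposes $O(1)$ real linear conditions. A vector supported inside $O$ is recovered from its image under $h$ by partial summation. Hence every $f\in X_j\oplus Y_j$ now has the form
$$f=h^Mf',\qquad\|f'\|\le(Cv_j)^M\|f\|,$$
with $f'$ supported in these $q$ intervals. Finally, we drop one dimension where necessary to make the dimensions even.

By Jackson's theorem, $\lambda^M\operatorname{sign}\lambda$ is within $Cv_{j+1}^{-M}$ of a polynomial $p$ of degree $v_{j+1}$ on $[-2,2]$. By (i), the vector $p(h)f'=p(h_\infty)f'$ is supported in $I_j$. Also $\|(P-P_v)f\|\le v^{-M}\|f'\|$. Consequently,
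$$\|(S-S_\infty)f\|+\|(1-\mathbf 1_{I_j})Pf\|+\|(P-P_{v_{j+1}})f\|\le C\xi^{-M\delta}\|f\| .$$
The bound on the first term transfers (a)–(c) from $S_\infty$ to $S$. The bounds on the other two terms give (d), because $I_j$ and $v_j$ increase with $j$. ∎

### 6.5 A rare component common to $U$ and $\Omega$

**Comparison with a product.** Let $\rho'=\bigotimes_j\rho_{X_j}$, which is the density matrix on $\mathfrak A(X)$ belonging to $\bigoplus S_{X_j}$. We claim that
$$e^{-o(L)}\rho'\le\rho_X\le e^{o(L)}\rho' . \tag{17}$$
For an antisymmetric matrix $K$, put $\mathcal Q(K)=\frac14\sum K_{il}\gamma(f_i)\gamma(f_l)$, where $(f_i)$ is an orthonormal basis of $X$. Then $\|\mathcal Q(K)\|\le CL\|K\|$. The two density matrices are the normalizations of $e^{\mathcal Q(K_0)}$ and $e^{\mathcal Q(K_1)}$, where $K_0$ and $K_1$ are obtained by applying $-2\operatorname{artanh}$ to $\bigoplus S_{X_j}$ and $S_X$. By Lemma 7(b), both are bounded, and $\|K_1-K_0\|=o(1)$.

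Along the segment $K_t$ from $K_0$ to $K_1$, Duhamel's formula gives
$$\frac d{dt}e^{\mathcal Q(K_t)/2}=e^{\mathcal Q(K_t)/2}\int_0^{1/2}\mathcal Q\big(e^{-uK_t}(K_1-K_0)e^{uK_t}\big)\,du .$$
The integral has norm $o(L)$. Thus $\|e^{-\mathcal Q(K_0)/2}e^{\mathcal Q(K_1)/2}\|\le e^{o(L)}$, and the same holds with the indices exchanged. This proves (17).

**The projector.** We use a projection onto typical sequences, as in entanglement concentration [2], but for a tilted distribution. Choose $\alpha\in(0,1)$ with $q\mathcal I(\alpha)=a$. Under the distribution $\rho_{X_j}^\alpha/\operatorname{tr}\rho_{X_j}^\alpha$, the variable $-\log\rho_{X_j}$ is, by (5), a sum of $O(L)$ independent bounded variables. Let $\Pi_j$ be the spectral projector on which it is within $L^{2/3}$ of its mean. This event has tilted probability $1-o(1)$.

The eigenvalues of $\rho_{X_j}$ on $\operatorname{ran}\Pi_j$ agree up to factors $e^{o(L)}$. Therefore $\log\operatorname{rank}\Pi_j$ equals the entropy of the tilted distribution up to $o(L)$. Likewise, $-\log\operatorname{tr}\rho_{X_j}\Pi_j$ equals its relative entropy with respect to $\rho_{X_j}$ up to $o(L)$.

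For a single factor of (5), these two entropies are nonnegative functions of $\omega$. Their integrals over $(0,\infty)$ are $\pi^2/(6\alpha)$ and $\frac{\pi^2}{12}(1/\alpha-1)^2$. Lemma 7(c) thus gives
$$\operatorname{rank}\Pi_j=\xi^{\delta\theta'+o(1)},\qquad\operatorname{tr}\rho_{X_j}\Pi_j=\xi^{-\delta a'+o(1)}, \tag{18}$$
where the rank is taken in $\mathfrak A(X_j)$. Here $a'\le a$, and by (6) we have $\theta'\to q\mathcal D(\alpha)=\theta_{qc}(a)$ as $\omega_*\to\infty$.

The $\Pi_j$ are even in the Majorana operators, so they commute. Put $\Pi=\Pi_1\cdots\Pi_J$ and $Z=\|\Pi\Omega\|^2$. By (17) and (18),
$$\|\Pi_1\cdots\Pi_j\Omega\|^2=\xi^{-j\delta a'+o(1)},\qquad Z=\xi^{-J\delta a'+o(1)} . \tag{19}$$

**Lemma 8** *If $M$ is large enough, the density matrix of $\Pi U/\|\Pi U\|$ on $\mathfrak A(X\oplus Y)$ is within $o(1)$ in trace norm of*
$$\varrho=\Pi\rho_{X\oplus Y}\Pi/Z .$$

*Proof* Let $T_j$ act as $(1-k_j)^{\wedge l}$ on the $l$-particle part of the Fock space, and let $T_0=1$. Then
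$$0\le T_j\le1,\qquad(1-T_j)^2\le N(k_j),\qquad b(f)T_j=T_j\,b((1-k_j)f).$$
We decompose
$$U=U_0+\sum_{j=1}^JU_j,\qquad U_0=T_JU,\qquad U_j=(T_{j-1}-T_j)U .$$
By (ii), $\|U_0\|\to1$ and
$$\|U_j\|^2\le4\,\xi^{-a\delta(J+1-j)-\delta}\qquad(1\le j\le J). \tag{20}$$
By Lemma 7(d), $\|b(Pf)U_j\|\le C\xi^{-M\delta}$ for every unit vector $f\in X_i\oplus Y_i$ with $i<j$. For $U_0$ the same bound holds on all levels.

We use the following consequence of Wick's theorem. Let $f_1,\dots,f_l$ be real and orthonormal. Suppose that $\|V\|\le2$ and that $\|b(Pf_i)V\|\le\epsilon$ for all $i$. Then every $B$ in the algebra generated by the $\gamma(f_i)$ satisfies
$$\big|\langle V,BV\rangle-\|V\|^2\langle\Omega,B\Omega\rangle\big|\le3\cdot6^l\,\epsilon\,\|B\| . \tag{21}$$
Indeed, $B$ is a combination of $2^l$ monomials with coefficients of modulus at most $\|B\|$. By (4), each monomial is its vacuum expectation plus at most $3^l$ normally ordered products, with coefficients of modulus at most one. The factors of these products are the contractions $\sqrt2\,b(Pf_i)$ and their adjoints. Each product ends with an annihilation operator or begins with a creation operator, so its expectation in $V$ has modulus at most $2\sqrt2\,\epsilon$.

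In our situation $l\le C_0L$, with $C_0$ independent of $M$. We can therefore choose $M$ so large that the error in (21) is $o(Z)\|B\|$. For $j\ge1$, (19)–(21) and $a'\le a$ now give
$$\|\Pi U_j\|^2\le\|\Pi_1\cdots\Pi_{j-1}U_j\|^2\le\xi^{-(j-1)\delta a'+o(1)}\|U_j\|^2+o(Z)=o(Z).$$
Hence $\|\Pi U-\Pi U_0\|=o(\sqrt Z)$. Applying (21) to $V=U_0$ and to the operators $\Pi B\Pi$ with $B\in\mathfrak A(X\oplus Y)$ completes the proof. ∎

### 6.6 Proof of Theorem 2

For a density matrix $\varphi$ on $\mathfrak A(X\oplus Y)$, let $\varphi_X$ be its restriction to $\mathfrak A(X)$. Put
$$\Phi(\varphi)=\operatorname{Ent}(\varphi_X)-\operatorname{Ent}(\varphi),\qquad\operatorname{Ent}(\varphi)=-\operatorname{tr}\varphi\log\varphi .$$
We use three standard facts. The functional $\Phi$ is convex. For three tensor factors one has $\operatorname{Ent}_1+\operatorname{Ent}_3\le\operatorname{Ent}_{12}+\operatorname{Ent}_{23}$ [19]. In dimension $l$, the entropies of two density matrices differ by at most $\|\varphi-\varphi'\|_1\log l+1$ [11].

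*The value of $\Phi(\varrho)$.* By (17) and the choice of the $\Pi_j$, we have $\|\varrho_X\|\le e^{o(L)}/\prod_j\operatorname{rank}\Pi_j$. Hence
$$\operatorname{Ent}(\varrho_X)\ge J\delta\theta'L-o(L).$$
By Lemma 7(a), the $O(L)$ parameters of $\rho_{X\oplus Y}$ satisfy $\sum\operatorname{sech}^2(\omega_i/2)=o(L)$. For fixed $0<\epsilon<1$, (5) and Hölder's inequality then give $\log\operatorname{tr}\rho_{X\oplus Y}^\epsilon=o(L)$. Compression by $\Pi$ does not increase the ordered eigenvalues. Therefore
$$\operatorname{Ent}(\varrho)\le\frac{\log\operatorname{tr}\varrho^\epsilon}{1-\epsilon}\le\frac{\epsilon\log(1/Z)+o(L)}{1-\epsilon}.$$
Since $\epsilon$ is arbitrary, $\operatorname{Ent}(\varrho)=o(L)$.

Now let $\varphi$ be the density matrix of $\Pi U/\|\Pi U\|$. By Lemma 8 and the continuity of the entropy,
$$\Phi(\varphi)\ge J\delta\theta'L-o(L). \tag{22}$$

*Comparison with the rank.* Since $A$ need not be an interval, the Majorana operators of $A$ also act on sites outside $A$. We deal with this by decomposing $U$ according to the values of all its inactive indices. The corresponding projectors commute with every active Majorana operator. Thus $\varphi$ is a convex combination of the density matrices obtained from the individual slices by applying $\Pi$ and normalizing.

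Each slice has rank at most $r$ with respect to $A$. Up to conjugation by a product of matrices $\mathsf Z$, the active Majorana operators act on it as those of the chain of active sites.

Reorder this chain so that the sites in $A$ come first. The old and the new Majorana operators are intertwined by the diagonal unitary $(-1)^{\sum p_xp_{x'}}$. Here $p_x\in\{0,1\}$ is the parity of the site $x$, and the sum runs over the inverted pairs. By (16), this sign depends only on the total parities of $O(\log L)$ runs. It therefore increases the rank by a factor of at most $2^{O(\log L)}$.

After the reordering, $\Pi$ acts only on the first part of the chain and does not increase the rank. Write the two parts as $\mathcal H_X\otimes\mathcal H_{X'}$ and $\mathcal H_Y\otimes\mathcal H_{Y'}$, where the first factors carry the modes in $X$ and in $Y$. For $f\in Y$ we have $\gamma(f)=Z_XZ_{X'}\gamma'(f)$. Here $Z_X$ and $Z_{X'}$ are parity operators, and $\gamma'(f)$ acts on $\mathcal H_Y$. With the parity $Z_Y$ of $\mathcal H_Y$, consider the unitary
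$$\tfrac12(1+Z_{X'})+\tfrac12(1-Z_{X'})Z_Y .$$
It commutes with $\mathfrak A(X)$, conjugation by it removes the factor $Z_{X'}$, and it at most doubles the rank. It thus identifies $\mathfrak A(X\oplus Y)$ with the operators on $\mathcal H_X\otimes\mathcal H_Y$.

For each of the resulting tensors,
$$\operatorname{Ent}_X-\operatorname{Ent}_{XY}\le\operatorname{Ent}_{YY'}\le\log r+O(\log L).$$
By convexity, $\Phi(\varphi)\le\log r+O(\log L)$. We combine this with (22) and let $\omega_*\to\infty$. ∎

## 7 Proof of the lower bounds in Theorem 1

Consider a sequence of integers $\xi\to\infty$, orders $d\ge\xi$, trees $\mathcal T$ and unit tensors $U$ with
$$U\in\mathbb T(\mathcal T,r),\qquad\mathcal E(U)\le d\xi^{-2},\qquad r\le\xi^C. \tag{23}$$
We bound $\liminf\log r/L$ from below, and may pass to subsequences for this purpose. Fix a small $\delta>0$ such that $1/\delta$ is an integer.

### 7.1 A window of low energy and its teeth

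By (4), the total weight $w_v$ of the chain is at most $v\,\mathcal E(U)$. By (3), its total weight $w_\infty$ is at most $Cd/\xi$. By averaging over disjoint intervals, we find an interval $W$ of $\xi$ sites with
$$w_\infty(W)\le C,\qquad w_{v_j}(W)\le Cv_j/\xi\quad(1\le j\le1/\delta).$$
By Lemma 5, every node of $\mathcal T$ has $O(L)$ changes in $W$. For any given radii $R_j\ge1$, Markov's inequality shows that all but $O(\xi/L^2)$ sites $u\in W$ satisfy
$$w_{v_{j+1}}\big(W\cap[u-R_j,u+R_j]\big)\le L^2R_j\,v_{j+1}\,\xi^{-2}\qquad(1\le j<1/\delta). \tag{24}$$

Starting at the root, we descend the tree and always choose a child having the larger intersection with $W$. Omitting repetitions, we obtain intersections
$$W=A_0\supset A_1\supset A_2\supset\cdots,$$
which end in a singleton. We call this singleton and the differences $B_i=A_i\setminus A_{i+1}$ the *teeth*. They form a partition of $W$, and each of them is the intersection of $W$ with a node of $\mathcal T$.

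Put $z=\lfloor\xi^{1-\delta}\rfloor$. At each end of $W$, consider the zone of sites whose distance from that end lies in $(z,2z]$. A tooth is *exceptional* if it contains more than half of one of these two zones. There are at most two exceptional teeth. Since $|B_i|\le|A_i|/2$, they cover at most $3\xi/4$ sites.

For every fixed $\beta\in[0,1)$, at least one of the following alternatives therefore holds.

- (S) The teeth of size at most $\xi^\beta$ cover at least $\xi/8$ sites.
- (B) The non-exceptional teeth of size greater than $\xi^\beta$ cover at least $\xi/8$ sites.

### 7.2 Small teeth

**Lemma 9** *If (S) holds and $\beta\le\frac12$, then $\log r\ge\big((1-4\delta)\,y_1(\beta+\delta)-o(1)\big)L$.*

*Proof* Let $J=1/\delta-4$, and let $j_*$ be the least integer with $j_*\delta>\beta$. For a site $u$ in a small tooth, let $A(u)$ be the smallest of the sets $A_i$ that contains $u$.

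For each $j$ with $j_*\le j\le J$, partition $W$ into intervals of length between $v_jL^3$ and $2v_jL^3$. Order the sites of such an interval by the index of their tooth. Suppose that $u$ lies in a small tooth and is not among the first or last $2v_jL^2$ sites of its interval. Then this interval contains at least $v_jL^2$ sites of $A(u)$ and at least as many sites outside $A(u)$. By (15), it contains a change of $A(u)$ of lifetime at least $v_j$.

These conditions exclude $O(\xi/L)$ sites in all. We can thus choose $u$ in a small tooth so that it meets all of them, has distance at least $2z$ from the ends of $W$, and satisfies (24) with
$$R_j=4L^3\max(v_{j+1},v_{j_*}).$$
Take a node $A$ with $A\cap W=A(u)$, and let $I_j=[u-R_j,u+R_j]$. Condition (i) of Theorem 2 holds with $q=1$, if we use the change of level $j_*$ also for the levels below $j_*$.

Put $a=2-j_*\delta\in[1,2]$ and $t=(j+1)\delta$. By (24), $w_{v_{j+1}}(I_j)\le\xi^{-p+o(1)}$, where
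$$p=2-t-\max(t,j_*\delta)\ \ge\ a(1-t)\ \ge\ a\delta(J+1-j)+2\delta .$$
So (ii) holds as well. Theorem 2 gives the assertion, since $a\ge2-\beta-\delta$. ∎

### 7.3 Big teeth

**Lemma 10** *If (B) holds and $\beta>5\delta$, then $\log r\ge\big((1-5\delta/\beta)\,y_2(\beta)-o(1)\big)L$.*

*Proof* There is an $\ell\ge\xi^\beta$ such that the non-exceptional teeth of size in $[\ell,2\ell)$ cover at least $\xi/(CL)$ sites. Along a subsequence, $\log\ell/L\to\beta'\in[\beta,1]$. Let $J=\lfloor\beta'/\delta\rfloor-4$ and $v=10v_J$.

For each of these teeth $B$, consider the colouring of $W$ by $B$. By (15), passing to $\chi_v$ recolours $O(Lv)=o(\min(\ell,z))$ sites. We can therefore choose such a tooth $B$ and a site $u\in B$ with three properties: $u$ keeps its colour in $\chi_v$, it has distance more than $2z$ from the ends of $W$, and it satisfies (24) with $R_j=4\ell$.

The run of $\chi_v$ containing $u$ has length at most $3\ell$. It stays at distance at least $z$ from the ends of $W$, since otherwise $B$ would be exceptional. It is thus an inner run. Its two ends are changes of lifetime at least $v$, at mutual distance at least $v$. For a node $A$ with $A\cap W=B$, condition (i) of Theorem 2 holds with $q=2$ and $I_j=W\cap[u-4\ell,u+4\ell]$.

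Put $a=(2-\beta')/\beta'\ge1$ and $t=(j+1)\delta$. By (24), $w_{v_{j+1}}(I_j)\le\xi^{-p+o(1)}$, where
$$p=2-\beta'-t\ \ge\ a(\beta'-t)\ \ge\ a\delta(J+1-j)+2\delta .$$
Theorem 2 now gives
$$\frac{\log r}L\ge(\beta'-5\delta)\,\theta_{2c}(a)-o(1)=\Big(1-\frac{5\delta}{\beta'}\Big)y_2(\beta')-o(1).$$
The assertion follows because $y_2$ is increasing. ∎

### 7.4 Completion of the proof

For an arbitrary tree, take $\beta=\frac12$. One of Lemmas 9 and 10 applies, and letting $\delta\to0$ gives
$$\liminf\frac{\log r}L\ge y_1(\tfrac12)=y_2(\tfrac12).$$

For a train in any ordering, all teeth are singletons. Thus (S) holds with $\beta=0$, and the lower limit is at least $y_1(0)$.

For the balanced tree there are only $O(L)$ teeth. Indeed, after $W$ has been split for the first time, $A_i$ lies at one end of the current node. It is not split again until that node has length $O(\xi)$, and then $O(L)$ steps remain. Hence (B) holds for every $\beta<1$, and the lower limit is at least $y_2(1)$.

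Let $y$ be the value obtained in one of these three cases. Note that $1/y\le12/7<2$. Suppose that $e(\mathcal T,r)\le r^{-2s}$ along a sequence with $r\to\infty$ and $d\ge r^2$, where $1/y<s<2$. Then (23) holds with $\xi=\lfloor r^s\rfloor$, and $\log r/L\to1/s<y$. This is a contradiction. Therefore $e(\mathcal T,r)\ge r^{-2/y-o(1)}$, uniformly in $d$ and in the trees of the class considered. Together with Sect. 5.3, this proves Theorem 1. ∎

## 8 Conclusion

For the critical chains (1), we have determined the best algebraic rate at which any tree tensor format approximates the lowest eigenvalue per site, as a function of its largest rank. The natural ordering gives the optimal exponent among tensor trains. The optimal tree, however, is a train of balanced blocks, whose length is of order $\varepsilon^{-1/4}$ when the error per site is $\varepsilon$. Thus the best tree cannot be read off from the interaction graph alone.

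Our results concern the global minimum in (2), and they do not assert that a particular algorithm finds it. They compare formats by the largest rank, and minimizing the storage instead may lead to a different tree. The combinatorial arguments of Sects. 6.3 and 7 use the operator only through local weights and rank bounds, whereas Lemmas 2, 4, 7 and 8 rely on its free-fermion structure. Whether the same exponents hold for general interacting critical chains is not decided here.

## References

1. Ballani, J., Grasedyck, L.: Tree adaptive approximation in the hierarchical tensor format. SIAM J. Sci. Comput. **36**, A1415–A1431 (2014)
2. Bennett, C.H., Bernstein, H.J., Popescu, S., Schumacher, B.: Concentrating partial entanglement by local operations. Phys. Rev. A **53**, 2046–2052 (1996)
3. Bravyi, S.: Lagrangian representation for fermionic linear optics. Quantum Inf. Comput. **5**, 216–238 (2005)
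4. Buczyńska, W., Buczyński, J., Michałek, M.: The Hackbusch conjecture on tensor formats. J. Math. Pures Appl. **104**, 749–761 (2015)
5. Calabrese, P., Lefevre, A.: Entanglement sp\-ectrum in one-dimensional systems. Phys. Rev. A **78**, 032329 (2008)
6. Chepiga, N., White, S.R.: Comb tensor networks. Phys. Rev. B **99**, 235426 (2019)
7. Cirac, J.I., Trivedi, R.: Efficient representations by PEPS: critical free-fermion and chiral topological states. arXiv:2611.17936 (2026)
8. Dowling, M.R., Doherty, A.C., Bartlett, S.D.: Energy as an entanglement witness for quantum many-body systems. Phys. Rev. A **70**, 062113 (2004)
9. Dupuy, M.-S., Friesecke, G.: Inversion symmetry of singular values and a new orbital ordering method in tensor train approximations for quantum chemistry. SIAM J. Sci. Comput. **43**, B108–B131 (2021)
10. Edelsbrunner, H., Letscher, D., Zomorodian, A.: Topological persistence and simplification. Discrete Comput. Geom. **28**, 511–533 (2002)
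11. Fannes, M.: A continuity property of the entropy density for spin lattice systems. Commun. Math. Phys. **31**, 291–294 (1973)
12. Franco-Rubio, A., Cirac, J.I.: Gaussian matrix product states cannot efficiently describe critical systems. arXiv:2204.02478 (2022)
13. Gao, J.: Quantum union bounds for sequential projective measurements. Phys. Rev. A **92**, 052331 (2015)
14. Grasedyck, L., Hackbusch, W.: An introduction to hierarchical (H-) rank and TT-rank of tensors with examples. Comput. Methods Appl. Math. **11**, 291–304 (2011)
15. Hackbusch, W., Kühn, S.: A new scheme for the tensor representation. J. Fourier Anal. Appl. **15**, 706–722 (2009)
16. Holtz, S., Rohwedder, T., Schneider, R.: On manifolds of tensors of fixed TT-rank. Numer. Math. **120**, 701–731 (2012)
17. Huang, Y.: Computing energy density in one dimension. arXiv:1505.00772 (2015)
18. Kac, M., Murdock, W.L., Szegő, G.: On the eigen-values of certain Hermitian forms. J. Rational Mech. Anal. **2**, 767–800 (1953)
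19. Lieb, E.H., Ruskai, M.B.: Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys. **14**, 1938–1941 (1973)
20. Lieb, E., Schultz, T., Mattis, D.: Two soluble models of an antiferromagnetic chain. Ann. Phys. **16**, 407–466 (1961)
21. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
22. Okuda, T.: Critical behavior of the bosonized Schwinger model with uniform matrix product states. arXiv:2611.16092 (2026)
23. Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. **33**, 2295–2317 (2011)
24. Peschel, I.: Calculation of reduced density matrices from correlation functions. J. Phys. A **36**, L205–L208 (2003)
25. Pirvu, B., Vidal, G., Verstraete, F., Tagliacozzo, L.: Matrix product states for critical spin chains: finite-size versus finite-entanglement scaling. Phys. Rev. B **86**, 075117 (2012)
26. Pollmann, F., Mukerjee, S., Turner, A.M., Moore, J.E.: Theory of finite-entanglement scaling at one-dimensional quantum critical points. Phys. Rev. Lett. **102**, 255701 (2009)
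27. Tagliacozzo, L., de Oliveira, T.R., Iblisdir, S., Latorre, J.I.: Scaling of entanglement support for matrix product states. Phys. Rev. B **78**, 024410 (2008)
28. Uschmajew, A., Vandereycken, B.: The geometry of algorithms using hierarchical tensors. Linear Algebra Appl. **439**, 133–166 (2013)
29. Verstraete, F., Cirac, J.I.: Matrix product states represent ground states faithfully. Phys. Rev. B **73**, 094423 (2006)
30. White, S.R.: Density matrix formulation for quantum renormalization groups. Phys. Rev. Lett. **69**, 2863–2866 (1992)
31. Widom, H.: Hankel matrices. Trans. Am. Math. Soc. **121**, 1–35 (1966)
32. Yang, Q., Corboz, P.: Transfer-matrix calculus for infinite matrix product states. arXiv:2611.18427 (2026)
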